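\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\KL}{KL}

\title{\bfseries The Average Root Count of Gaussian Lossless Power-Flow Equations on Regular Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
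\maketitle

\begin{abstract}
We determine the exponential growth rate of the expected number of real solutions of the lossless power flow equations on regular networks of large degree. Voltage magnitudes are fixed, and the susceptances are independent, identically distributed centered Gaussians. On the complete network with $n+1$ buses and zero injections, the expected number is $(\gamma+o(1))^n$, where $\gamma\approx 2.2225$ is the maximum of an explicit one-dimensional integral. This is exponentially larger than the square root of the complex root count, and than the Gaussian ellipsoid baseline of Erg\"ur, Lindberg and Miller. If the injections are also independent centered Gaussians, of fixed relative variance $\lambda>0$, the expected number on a connected $\Delta$-regular network is $(\gamma/\sqrt{1+\lambda}+o(1))^n$ as $\Delta\to\infty$. The error term is uniform in the size and the topology of the network.
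\end{abstract}

\section{Introduction}

\subsection{Power Flow Networks and Their Real Solutions}

A power network with $N=n+1$ buses is a simple connected graph $G$ on $\{0,\dots,n\}$, with a susceptance $b_{jk}=b_{kj}$ on each edge. We assume that the lines are lossless and that all voltage magnitudes equal one. Bus $0$ is the slack bus, and its angle is $\theta_0=0$. Writing $\theta_{jk}=\theta_j-\theta_k$, the power flow equations with injections $P\in\R^n$ are
\begin{equation}\label{pf}
P_j=F_j(\theta):=\sum_{k\sim j}b_{jk}\sin\theta_{jk},\qquad j=1,\dots,n.
\end{equation}
Let $\cN$ be the number of solutions in $(\R/2\pi\mathbb Z)^n$. These are the stable and unstable equilibria that enter stability analysis.

On the complete graph, a generic system \eqref{pf} has $\binom{2n}{n}=4^{n-o(n)}$ complex solutions \cite{BB,CKL}. When $P=0$, the $2^n$ points of $\{0,\pi\}^n$ are always real solutions, and they are called trivial.

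\subsection{Problem Statement and Related Challenges}

Erg\"ur, Lindberg and Miller \cite{ELM} search for parameters with many real solutions, and they measure success against an average root count. They write \eqref{pf} as an intersection of $2N$ ellipsoids, and they compute the average for \emph{independent} Gaussian ellipsoids. In this dimension their baseline is $2^{n+o(n)}$. The network does not appear in that model.

We ask for the average of $\cN$ for the equations \eqref{pf} themselves. Throughout, $G$ is $\Delta$-regular and
\begin{equation}\label{model}
b_{jk}=\sqrt{2/\Delta}\;\xi_{jk},\qquad \xi_{jk}\text{ independent standard Gaussians, one for each edge.}
\end{equation}
This scale gives $F_j$ variance one at uniformly random angles. When $P=0$ the scale is irrelevant, and \eqref{model} is the model studied in \cite{LZBL}. There are two difficulties.
\begin{enumerate}
\item Each coefficient occurs in two equations. The Jacobian is therefore a weighted Laplacian of $G$, conditioned on $n$ linear constraints, and it has no orthogonal invariance.
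\item The law of $F(\theta)$ depends on $\theta$ and degenerates at the trivial solutions. Near them the density of $F$ and the Jacobian entries are both larger than usual. One must decide whether this outweighs the small volume of such regions, on an arbitrary topology.
\end{enumerate}

\subsection{Our Contributions}

The answer is governed by the constant
\begin{equation}\label{gamma}
\gamma=\max_{u\ge0}\int_{\R}\sqrt{t^2+u^2}\;e^{-(t^2+u^2)/2}\,dt\approx2.2225 .
\end{equation}

\begin{thm}\label{regular}
Fix $\lambda>0$ and $\varepsilon>0$. There is $\Delta_0$ with the following property. Let $G$ be any connected $\Delta$-regular network on $n+1$ buses with $\Delta\ge\Delta_0$. Let $b$ follow \eqref{model}, and let $P_1,\dots,P_n$ be centered Gaussians of variance $\lambda$, independent of each other and of $b$. Then
\[
\Bigl|(\E\,\cN)^{1/n}-\frac{\gamma}{\sqrt{1+\lambda}}\Bigr|\le\varepsilon .
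\]
\end{thm}

\begin{thm}\label{complete}
Let $G$ be the complete network on $n+1$ buses, let $b$ follow \eqref{model}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $P=0$, then $\E\,\cN=(\gamma+o(1))^n$.
\item[(b)] Fix $0<\lambda\le1$. Let $P_j=\sqrt\lambda\,(g_j-\bar g)$, where $g_0,\dots,g_n$ are independent standard Gaussians, independent of $b$, with average $\bar g$. Then $\E[\cN\mid P]^{1/n}\to\gamma e^{-\lambda/2}$ in probability.
\end{enumerate}
\end{thm}

\begin{cor}\label{whp}
Put $\gamma_\lambda=\gamma e^{-\lambda/2}$ for $\lambda\le1$ and $\gamma_\lambda=\gamma/\sqrt{e\lambda}$ for $\lambda\ge1$. In the setting of Theorem~\ref{regular}, we have $\cN\le(\gamma_\lambda+\varepsilon)^n$ with probability tending to one as $\Delta\to\infty$. In particular, if $\lambda>\gamma^2/e\approx1.817$, then with probability tending to one there is no real solution.
\end{cor}

\begin{itemize}
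\item Theorem~\ref{regular} needs no expansion assumption and no upper bound on $n$ in terms of $\Delta$. Complete graphs, hypercubes and long rings of cliques all have the same limiting rate.
\item By Theorem~\ref{complete}(a), the square root law for random polynomial systems fails for the power flow equations. The true average exceeds both $\binom{2n}{n}^{1/2}$ and the baseline of \cite{ELM} by a factor of about $1.11^n$. The trivial solutions contribute an exponentially small part of it.
\item The topology is removed by a single inequality for one bus (Lemma~\ref{onebus}). It bounds the gain from aligning the neighbors of a bus by the entropy that the alignment costs.
\end{itemize}

\subsection{Related Work}

\subsubsection{Real Root Counts of Power Networks}
Zachariah, Charles, Boston and Lesieutre \cite{ZCBL} found the distribution of $\cN$ for the triangle with zero injections. Lindberg, Zachariah, Boston and Lesieutre \cite{LZBL} sampled it for complete graphs on up to eight buses and cycles on up to ten. They observed many more real solutions than a comparable random polynomial has. We know of no earlier determination of the growth rate for complete networks, or for general networks of large degree.

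\subsubsection{Random Systems and Random Landscapes}
For independent, orthogonally invariant Gaussian equations, Shub and Smale \cite{SS} showed that the expected number of real solutions is the square root of the B\'ezout number. Subag \cite{Subag} proved concentration for such systems.

When $P=0$, the solutions of \eqref{pf} are the critical points of the planar spin glass $\sum b_{jk}\cos\theta_{jk}$. Bray and Moore \cite{BM} studied its metastable states on the complete graph by nonrigorous methods. Counting critical points through the Kac--Rice formula and random determinants is the method of \cite{Fyodorov,ABC}. Ben Arous, Bourgade and McKenna \cite{BBM} extended it to many matrix models without invariance. We follow this general plan. Here the domain is a product of many circles, and the Kac--Rice integrand depends on a separate order parameter at every bus.

Lemma~\ref{duality} adapts known identities for characteristic polynomials \cite{GG,BH} to a variance profile. Mean-field behavior on graphs of large degree is familiar from spin systems; see, for example, \cite{BasakM}.

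\section{Average Case Setup}\label{setup}

We treat two regimes together.
\begin{enumerate}
\item[(R)] $G$ is connected and $\Delta$-regular, $\lambda>0$, and $P$ is as in Theorem~\ref{regular}.
\item[(K)] $G$ is complete, so $\Delta=n$. Here $\lambda=0$, $P=0$, and we consider only $\theta\notin\{0,\pi\}^n$.
\end{enumerate}
Note that $n\ge\Delta$. The symbol $o(1)$ means a quantity that tends to zero as $\Delta\to\infty$, uniformly in $n$, $G$ and $\theta$, while $\lambda$ and the small parameters $\varepsilon,\eta$ stay fixed. We write $o(n)=n\cdot o(1)$. Unless indicated otherwise, constants $C$ and $O(\cdot)$ depend only on $\lambda$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_1$.

We write $\Av$ for the average over uniform angles. Our integrands are invariant under a common rotation of all angles, so we may average over $\theta_0$ too.

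Let $u$ be the maximizer in \eqref{gamma}, let $g$ be a standard Gaussian, and put
\[
\varrho(t)=\sqrt{t^2+u^2},\qquad m=\E\varrho(g),\qquad c_0=me^{-u^2/2}=\gamma/\sqrt{2\pi}.
\]
Appendix~\ref{constant} shows that $\gamma>2$ and
\begin{equation}\label{ufacts}
\E\,\varrho(g)^{-1}=m,\qquad \E\,g^2\varrho(g)^{-1}=m(1-u^2),\qquad 0<u^2<2/5 .
\end{equation}

\subsection{The Jacobian and Its Covariances}

The Jacobian of $F$ is $M=\diag(D)-W$, where
\[
D_j=\sum_{k\sim j}b_{jk}\cos\theta_{jk},\qquad W_{jk}=b_{jk}\cos\theta_{jk}\qquad(1\le j,k\le n),
\]
and $b_{jk}=0$ off the edges. For fixed $\theta$ these objects are linear in $\xi$. We write $F=\sF\xi$, $D=\sD\xi$, $W=W(\xi)$ and $M=M(\xi)$. Then $\|\sF\|,\|\sD\|\le2$ and $\|W(\xi)\|_\HS\le2|\xi|/\sqrt\Delta$.

The variances at bus $j$ are determined by
\[
e_j=(\cos2\theta_j,\sin2\theta_j),\qquad q_j=\frac1\Delta\sum_{k\sim j}e_k,\qquad x_j=e_j\cdot q_j .
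\]
Indeed $D_j$ has variance $r_j=1+x_j$, the variance of $F_j$ is $1-x_j$, and the square of their covariance is $|q_j|^2-x_j^2$. So the variance of $D_j$ given $F_j-P_j$ is
\[
v_j=1+x_j-\frac{|q_j|^2-x_j^2}{1+\lambda-x_j}\in[0,r_j].
\]
Put $R=\diag(r_j)$ and $\Sigma_{jk}=\operatorname{Var}W_{jk}$. The entries of $\Sigma$ lie in $[0,2/\Delta]$, and its $j$th row sum is at most $r_j$. Hence
\begin{equation}\label{Sigma}
-R\preceq\Sigma\preceq R,\qquad \|\Sigma\|_\HS^2\le4n/\Delta,\qquad\|\Sigma\|_1=o(n).
\end{equation}

On the complete network we also use $q=N^{-1}\sum_{j=0}^ne_j$ and $\bar x_j=e_j\cdot q$. We have $|q|<1$ in regime (K). Let $Y$ be the $N\times2$ matrix with rows $e_j$. The covariance of $(F_0,\dots,F_n)$ is $(N/n)\mathcal L$, where $\mathcal L\one=0$ and
\[
\mathcal L+\one\one^T/N=\diag(1-\bar x_j)+YY^T/N .
\]
The determinant of the left side is $N$ times any principal $n\times n$ minor of $\mathcal L$. The determinant of the right side is at least $\prod(1-\bar x_j)\cdot N^{-1}\sum(1-\bar x_j)^{-1}$. The $\bar x_j$ have average $|q|^2$, so
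\begin{equation}\label{Kcov}
\det\sF\sF^T\ge\frac{\prod_{j=0}^n(1-\bar x_j)}{N(1-|q|^2)},\qquad
\mathcal L\succeq(1-|q|)\bigl(\Id-\one\one^T/N\bigr).
\end{equation}

\subsection{The Kac--Rice Formula}

Let $p_\theta$ be the density of $F(\theta)-P$ at zero. Let $\PP_\theta$ and $\E_\theta$ refer to the law of $\xi$ given $F(\theta)=P$. In regime (R), the area formula gives
\begin{equation}\label{KR}
\E\,\cN=(2\pi)^n\Av\bigl[p_\theta\,\E_\theta|\det M|\bigr].
\end{equation}
In regime (K), $F(\theta)$ is nondegenerate by \eqref{Kcov}. So \eqref{KR} holds for the number of nontrivial solutions \cite[Theorem 6.2 and Proposition 6.5]{AW}.

In regime (R), $\PP_\theta$ is the centered Gaussian law with inverse covariance $\Id+\sF^T\sF/\lambda$. In regime (K), it is the standard Gaussian law on $\ker\sF$. In both regimes the covariance is at most $\Id$, and the component in $\ker\sF$ is standard and independent of the rest.

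\begin{lem}\label{cov}
We have $p_\theta\ge\prod_j\bigl(2\pi(1+\lambda-x_j)\bigr)^{-1/2}$, with equality up to a factor $e^{o(n)}$ in regime \textup{(R)}. In both regimes, the covariance $V$ of $D$ under $\PP_\theta$ satisfies
\[
V\preceq R+\Sigma,\qquad V\preceq2\diag(v),\qquad\|V-\diag(v)\|_1=o(n).
\]
\end{lem}

\begin{proof}
The lower bound on $p_\theta$ is Hadamard's inequality. The matrix $R+\Sigma$ is the unconditional covariance of $D$, so it dominates $V$.

Let $\Gamma$ be the covariance of $(D,F-P)$, and obtain $\Gamma_0$ by erasing the entries between different buses. Then $V$ and $\diag(v)$ are the Schur complements of the $(F-P)$-blocks of $\Gamma$ and $\Gamma_0$. Each $\xi_{jk}$ and each $P_j$ affects at most two buses, so $\Gamma\preceq2\Gamma_0$. Schur complements are monotone, so $V\preceq2\diag(v)$.

For $j\sim k$, the erased entries are $2/\Delta$ times $\cos^2\theta_{jk}$, $\pm\sin\theta_{jk}\cos\theta_{jk}$ and $-\sin^2\theta_{jk}$. Thus $\|\Gamma-\Gamma_0\|_1=O(n/\sqrt\Delta)$. In regime (R), both matrices have bounded norm and both $(F-P)$-blocks are at least $\lambda\Id$. On such matrices the Schur complement and the log-determinant of that block are Lipschitz in trace norm. This proves the remaining claims for (R).

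In regime (K), the addition formulas show that $\Gamma-\Gamma_0$ has bounded rank once $(2/n)\Id$ is added to its $D$-block. So $V-\diag(v)+(2/n)\Id$ has bounded rank. It also has bounded norm.
\end{proof}

\subsection{Regularization and Decoupling}\label{decouple}

For a real symmetric $n\times n$ matrix $A$ and $0<\eta<1/4$, put $\ell_\eta(A)=\log|\det(A+\im\eta\Id)|$. This is at least $\log|\det A|$. The Hoffman--Wielandt inequality gives
\begin{equation}\label{lip}
|\ell_\eta(A)-\ell_\eta(A')|\le\frac{\sqrt n}{2\eta}\,\|A-A'\|_\HS .
\end{equation}
We have $e^{2\ell_\eta(M)}\le(1+\|M\|_\HS^2/n)^n$. The norm $\|M\|_\HS$ is an $O(1)$-Lipschitz function of $\xi$ with mean $O(\sqrt n)$. By Gaussian concentration,
\begin{equation}\label{crude}
\E_\theta e^{2\ell_\eta(M)}\le C^n .
\end{equation}

Let $U$ be a subspace of dimension at most $2n$ that contains the rows of $\sF$. Replace the $U$-component of $\xi\sim\PP_\theta$ by a fresh standard Gaussian, call the result $\xi^0$, and put $W^0=W(\xi^0)$. We call this \emph{decoupling along $U$}. The vector $\xi^0$ is standard Gaussian and independent of the $U$-component of $\xi$. Moreover $\xi-\xi^0\in U$ and $\|W-W^0\|_\HS\le2|\xi-\xi^0|/\sqrt\Delta$.

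\section{An Upper Bound for the Determinant}

In this section a \emph{Gaussian vector with moment matrix $\Xi$} is a complex-linear image $\zeta$ of a real standard Gaussian vector with $\E\zeta\zeta^T=\Xi$, without conjugation. Every real symmetric $\Xi$ occurs in this way, even an indefinite one. By Wick's formula, the expectation of a polynomial in $\zeta$ depends only on $\Xi$.

\begin{lem}\label{duality}
Let $\zeta^0,\dots,\zeta^5$ be independent Gaussian vectors with moment matrix $\Sigma/2$. For every $d\in\R^n$,
\[
\E\,e^{2\ell_\eta(\diag(d)-W^0)}=\E\prod_{j=1}^n\Bigl[(d_j+\im\zeta^0_j)^2+(\eta+\zeta^1_j)^2+\sum_{l=2}^5(\zeta^l_j)^2\Bigr].
\]
\end{lem}

\begin{proof}
On the left, expand the determinant and its conjugate over permutations. A term has nonzero mean only if it uses each edge an even number of times. So a cycle of length at least three must occur in both permutations, with either orientation in each. An unoriented cycle thus has weight $4\prod\Sigma_{jk}$. A transposition in only one permutation has weight $-\Sigma_{jk}$. A transposition in both has weight $3\Sigma_{jk}^2=(-\Sigma_{jk})^2+2\Sigma_{jk}^2$. The left side is therefore
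\[
\sum_{A\subseteq\{1,\dots,n\}}\mathrm{cyc}(A)\,\mathrm{mat}_+(A^c)\,\mathrm{mat}_-(A^c).
\]
Here $\mathrm{cyc}(A)$ sums over partitions of $A$ into such cycles and into pairs of weight $2\Sigma_{jk}^2$. The factor $\mathrm{mat}_\pm(A^c)$ sums over matchings in $A^c$, with weight $-\Sigma_{jk}$ for an edge and $d_j\pm\im\eta$ for an unmatched vertex.

Put $a^\pm=\zeta^0\pm\zeta^1$. Each has moment matrix $\Sigma$, and $\E a^+(a^-)^T=0$. Since $\Sigma$ has zero diagonal, Wick's formula gives
\[
\mathrm{cyc}(A)=\E\prod_{j\in A}\sum_{l=2}^5(\zeta_j^l)^2,\qquad
\mathrm{mat}_+(A^c)\,\mathrm{mat}_-(A^c)=\E\prod_{j\notin A}(d_j+\im\eta+\im a_j^+)(d_j-\im\eta+\im a_j^-).
\]
The $j$th factor of the last product is $(d_j+\im\zeta_j^0)^2+(\eta+\zeta_j^1)^2$. Now sum over $A$.
\end{proof}

Define a continuous function on $0\le v\le r$ by
\[
\Phi(r,v)=\sqrt r\,\exp\bigl(-\tfrac3{10}(1-v/r)\bigr),\qquad\Phi(0,0)=0.
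\]

\begin{prop}\label{detupper}
For each $\varepsilon>0$ there is $\eta>0$ such that, in both regimes, for all large $\Delta$ and all $\theta$,
\[
\E_\theta e^{\ell_\eta(M)}\le c_0^n\prod_{j=1}^n\bigl(\Phi(r_j,v_j)+\varepsilon\bigr).
\]
\end{prop}

\begin{proof}
\emph{Step 1: separating the diagonal.} Decouple along the span of the rows of $\sF$ and $\sD$. Then $W^0$ is independent of $D$. The event $|\xi-\xi^0|^2>n\sqrt\Delta$ has probability at most $e^{-n\sqrt\Delta/C}$. Using \eqref{crude} on this event and \eqref{lip} off it, we get
\begin{equation}\label{step1}
\E_\theta e^{\ell_\eta(M)}\le e^{o(n)}\,\E e^{\ell_\eta(\diag(D)-W^0)}+o(1)^n .
\end{equation}

\emph{Step 2: isolating the correlations.} Put $\tilde v_j=v_j+\eta^4$ and $T=\diag(\tilde v)^{1/2}$. Define
\[
V_+=T\,(T^{-1}VT^{-1}-\Id)_+\,T,
\]
where $(\cdot)_+$ is the positive part. By Lemma~\ref{cov}, the spectrum of $T^{-1}VT^{-1}$ lies in $[0,2]$. On that interval $(t-1)_+\le t/2$, so
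\begin{equation}\label{Vplus}
0\preceq V_+\preceq V/2\preceq(R+\Sigma)/2,\qquad V\preceq T^2+V_+ .
\end{equation}
The rank of $V_+$ is the number of eigenvalues of $V-\diag(v)$ above $\eta^4$, which is $o(n)$. Hence $\tr V_+=o(n)$, and $\tr(T^2+V_+-V)\le2\eta^4n$ for large $\Delta$.

Add to $D$ an independent centered Gaussian vector with covariance $T^2+V_+-V$. With probability at least $1/2$ its norm is at most $2\eta^2\sqrt n$, and then it changes $\ell_\eta$ by at most $\eta n$. At the cost of a factor $2e^{\eta n}$, we may therefore replace $D_j$ in \eqref{step1} by
\[
d_j=\sqrt{\tilde v_j}\,g_j+z_j .
\]
Here the $g_j$ are independent standard Gaussians, and $z$ is an independent centered Gaussian vector with covariance $V_+$.

\emph{Step 3: a weighted second moment.} Apply the Cauchy--Schwarz inequality with the weight $\prod\varrho(g_j)$. Then use Lemma~\ref{duality}, and integrate out the $g_j$ with \eqref{ufacts}:
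\begin{align*}
\bigl(\E e^{\ell_\eta(\diag(d)-W^0)}\bigr)^2
&\le m^n\,\E\Bigl[e^{2\ell_\eta(\diag(d)-W^0)}\prod_j\varrho(g_j)^{-1}\Bigr]\\
&=m^{2n}\,\E\prod_j\Bigl[(1-u^2)\tilde v_j+(z_j+\im\zeta_j^0)^2+(\eta+\zeta_j^1)^2+\sum_{l=2}^5(\zeta_j^l)^2\Bigr].
\end{align*}
The vector $z+\im\zeta^0$ has moment matrix $V_+-\Sigma/2$. The other five have moment matrix $\Sigma/2$. By \eqref{Sigma} and \eqref{Vplus}, each of these matrices $\Xi$ satisfies
\[
-R/2\preceq\Xi\preceq R/2,\qquad\|\Xi\|_1=o(n).
\]

\emph{Step 4: bounding the product.} Put $\tilde r_j=r_j+\sqrt\eta$ and $\tilde R=\diag(\tilde r)$. Let $\sigma_k$ and $w_k$ be the eigenvalues and orthonormal eigenvectors of $\tilde R^{-1/2}\Xi\tilde R^{-1/2}$. Then $|\sigma_k|\le1/(2+\sqrt\eta)$ and $\sum|\sigma_k|=o(n)$. The vector
\[
\chi=\tilde R^{1/2}\sum_k\sqrt{\sigma_k}\,g_k'\,w_k,
\]
with independent standard Gaussians $g'_k$, has moment matrix $\Xi$. Since $2(1+\eta)<2+\sqrt\eta$,
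\begin{equation}\label{mgf}
\E\exp\Bigl((1+\eta)\sum_j\frac{|\chi_j|^2}{\tilde r_j}\Bigr)=\prod_k\bigl(1-2(1+\eta)|\sigma_k|\bigr)^{-1/2}=e^{o(n)}.
\end{equation}
Replace the six vectors of Step 3 by independent vectors $\chi^0,\dots,\chi^5$ of this form. This does not change the expectation. The $j$th factor now has modulus at most
\[
X_j=(1-u^2)\tilde v_j+2\eta+(1+\eta)\sum_{l=0}^5|\chi_j^l|^2 .
\]
Use $X_j\le\tilde r_j\exp(X_j/\tilde r_j-1)$ and \eqref{mgf}, and take square roots:
\[
\E e^{\ell_\eta(\diag(d)-W^0)}\le e^{O(\sqrt\eta)n+o(n)}\prod_jc_0\sqrt{\tilde r_j}\,\exp\Bigl(-\frac{1-u^2}2\Bigl(1-\frac{v_j}{\tilde r_j}\Bigr)\Bigr).
\]
Since $(1-u^2)/2>3/10$, the $j$th factor is at most $c_0\Phi(\tilde r_j,v_j)$. The function $\Phi$ is bounded and uniformly continuous on $0\le v\le r\le3$, so a small $\eta$ gives the claim.
\end{proof}

\section{Integration over the Angles}\label{angles}

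Put $\tau=1/(1+\lambda)$. For a unit vector $e\in\R^2$ and a point $q$ of the unit disc, let
\[
x=e\cdot q,\qquad y=\frac{\tau(|q|^2-x^2)}{(1+x)(1-\tau x)}\in[0,1],\qquad
\omega(e,q)=\frac{\sqrt{1+x}\,\exp(-3y/10)+\varepsilon}{\sqrt{1-\tau x}} .
\]
The numerator of $\omega(e_j,q_j)$ is $\Phi(r_j,v_j)+\varepsilon$. If $\lambda>0$, then $\omega$ extends to a positive continuous function for $|q|\le1$.

Let $de$ be the uniform probability measure on the circle. The Cram\'er rate function of an average of independent uniform unit vectors is $J(|q|)$, where
\[
J(t)=\sup_{a\ge0}\bigl(at-\log I_0(a)\bigr)
\]
and $I_0$ is the modified Bessel function. The following inequality is proved in Appendix~\ref{onebusproof}.

\begin{lem}\label{onebus}
For $0<\tau\le1$ and $|q|<1$,
\[
Z(q):=\int\omega(e,q)^2\,de\le(1+\varepsilon)^2\exp J(|q|).
\]
Moreover $(1-t)J'(t)\le1$ for $0\le t<1$.
\end{lem}

\begin{prop}\label{upper}
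In both regimes, $\E\,\cN\le(\gamma/\sqrt{1+\lambda}+o(1))^n$.
\end{prop}

\begin{proof}[Proof in regime \textup{(R)}]
By \eqref{KR}, Lemma~\ref{cov} and Proposition~\ref{detupper},
\[
\E\,\cN\le e^{o(n)}\Bigl(\frac\gamma{\sqrt{1+\lambda}}\Bigr)^n\Av\prod_{j=1}^n\omega(e_j,q_j).
\]
Put $\kappa(e,q)=\omega(e,q)^2/Z(q)$. For each $q$ this is a probability density in $e$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
\Bigl(\Av\prod_j\omega(e_j,q_j)\Bigr)^2\le\Av\prod_j\kappa(e_j,q_j)\cdot\Av\prod_jZ(q_j).
\end{equation}

For the first factor, form a random set $A$ by keeping each bus independently with probability $\Delta^{-1/2}$. Let $\hat q_j$ be the point of the closed disc nearest to $\Delta^{-1/2}\sum_{k\in A,\,k\sim j}e_k$. For every $\theta$ we have $\E_A|\hat q_j-q_j|^2\le\Delta^{-1/2}$. Since $\log\kappa$ is bounded and uniformly continuous,
\[
\sum_j\log\kappa(e_j,q_j)\le\E_A\sum_{j\notin A}\log\kappa(e_j,\hat q_j)+o(n).
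\]
For fixed $A$, the $\hat q_j$ depend only on the angles in $A$. Hence $\Av\prod_{j\notin A}\kappa(e_j,\hat q_j)=1$. By Jensen's inequality, the first factor in \eqref{CS} is at most $e^{o(n)}$.

For the second factor we use Finner's inequality \cite{Finner}: if $f_j\ge0$ are functions of independent variables, and each variable enters at most $\Delta$ of them, then $\E\prod f_j\le\prod(\E f_j^\Delta)^{1/\Delta}$. Together with Cram\'er's theorem, Varadhan's lemma and Lemma~\ref{onebus}, it gives
\[
\frac1n\log\Av\prod_jZ(q_j)\le\frac1\Delta\log\Av Z(q_1)^\Delta
=\sup_{|q|<1}\bigl[\log Z(q)-J(|q|)\bigr]+o(1)\le2\varepsilon+o(1).
\]
Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof in regime \textup{(K)}]
Now $p_\theta$ is unbounded, and we use the fact that $M$ is nearly singular at a solution close to a trivial one. Choose $t_j\in[-\pi/2,\pi/2]$ with $t_j\equiv\theta_j\pmod\pi$. Then $t_0=0$ and $t\ne0$. Also $|t|^2\le CN^2(1-|q|^2)$, because $\sum_{j,k}\sin^2\theta_{jk}=N^2(1-|q|^2)/2$. If $F(\theta)=0$, then
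\[
|(Mt)_j|\le\sum_k|b_{jk}|\,\bigl|(t_j-t_k)\cos(t_j-t_k)-\sin(t_j-t_k)\bigr|\le C|t|^3|\xi| .
\]
So $M$ has an eigenvalue of modulus at most $CN^3|\xi|(1-|q|^2)$, and
\[
|\det M|\le C\eta^{-1}N^3|\xi|\,(1-|q|^2)\,e^{\ell_\eta(M)} .
\]
By \eqref{crude}, the event $|\xi|>N^2$ contributes $o(1)^n$ to $\E_\theta[|\xi|e^{\ell_\eta(M)}]$.

Replacing $q_j$ by $q$ multiplies $1-x_j$ by $n/N$ and $|q_j|^2-x_j^2$ by $(n/N)^2$. It therefore changes $r_j$ and $v_j$ by $O(1/n)$. So Proposition~\ref{detupper}, used with $\varepsilon/2$, and \eqref{Kcov} give
\begin{equation}\label{Kint}
\E\,\cN\le2^n+e^{o(n)}\gamma^n\Av\Bigl[(1-|q|^2)^{3/2}\prod_{j=0}^n\omega(e_j,q)\Bigr].
\end{equation}

Partition each region $2^{-k-1}<1-|q|\le2^{-k}$, $k\ge0$, into $O(N^22^k)$ cells of diameter at most $2^{-k-1}/N$. Fix a cell and a point $q_*$ in it. On the cell, $1\pm e\cdot q$ and $1-|q|^2$ vary by factors $1+O(1/N)$. Since $1-y=(1-|q|^2)/(1-x^2)$, it follows that $\prod\omega(e_j,q)\le C\prod\omega(e_j,q_*)$ there.

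Chernoff's bound with parameter $J'(|q_*|)\le1/(1-|q_*|)$ shows that $q$ lies in the cell with probability at most $\exp(1-NJ(|q_*|))$. By Cauchy--Schwarz and Lemma~\ref{onebus}, the cell contributes at most
\[
C\,2^{-3k/2}\,Z(q_*)^{N/2}\exp\bigl(-NJ(|q_*|)/2\bigr)\le C\,2^{-3k/2}(1+\varepsilon)^N
\]
to the average in \eqref{Kint}. The sum over all cells is $O(N^2(1+\varepsilon)^N)$. Since $\gamma>2$, this proves the claim.
\end{proof}

\section{The Lower Bound}\label{lower}

Let $\Theta$ be the set of angles with
\[
\sum_{j=1}^n|q_j|^2\le\frac{8n}\Delta,\qquad|\cos\theta_{jk}|\ge\Delta^{-2}\ \text{ on every edge.}
\]
In regime (K) we also require $Y^TY/N\succeq\Id/4$.

\begin{lem}\label{Theta}
The set $\Theta$ has probability at least $e^{-o(n)}$. For $\theta\in\Theta$, the matrix $L=R-\Sigma$ satisfies $\det\min(L,\Id)\ge e^{-o(n)}$, where the minimum is applied to each eigenvalue.
\end{lem}

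\begin{proof}
Revealing the angles one at a time shows that the edge conditions hold with probability at least $(1-1/\Delta)^n\ge e^{-2n/\Delta}$. From $I_0(a)\le e^{a^2/4}$ and Gaussian integration we get $\Av\exp(\Delta|q_j|^2/2)\le2$. By the inequalities of Finner and Markov, the condition on the $q_j$ fails with probability at most $(2e^{-4})^{n/\Delta}\le\frac12e^{-2n/\Delta}$. In regime (K) we have $n/\Delta=1$, and the extra condition fails with probability $o(1)$. This proves the first claim.

On $\Theta$ we have $\|L-\Id\|_\HS^2=O(n/\Delta)$. So the eigenvalues of $L$ in $[1/2,1]$ have product $e^{-o(n)}$, and only $k=O(n/\Delta)$ eigenvalues are smaller. The matrix $L$ is the Laplacian with weights $(2/\Delta)\cos^2\theta_{jk}$, with the row and column of the slack bus deleted. Hence $L\succeq\Delta^{-4}L_0$, where $L_0$ is the corresponding matrix with weights $1/\Delta$. The $k$ small eigenvalues thus have product at least $\Delta^{-4k}\det\min(L_0,\Id)$.

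A connected simple $\Delta$-regular graph on $N$ vertices has at least $(\Delta(1-o(1)))^N$ spanning trees \cite{Alon}. So $\det L_0\ge e^{-o(n)}$ by the matrix-tree theorem. Also $\det\max(L_0,\Id)\le\exp\|L_0-\Id\|_1=e^{o(n)}$. Therefore $\det\min(L_0,\Id)\ge e^{-o(n)}$.
\end{proof}

The perturbation $H$ in the next statement is needed only for Theorem~\ref{complete}(b).

\begin{prop}\label{detlower}
In either regime, let $\theta\in\Theta$, and let $H$ be a deterministic symmetric matrix with $\|H\|_\HS^2\le n/\sqrt\Delta$. Then $\E_\theta|\det(M+H)|\ge c_0^n\,e^{-o(n)}$.
\end{prop}

\begin{proof}
\emph{Step 1: tilting the diagonal.} On $\Theta$, each of $\sD\sD^T-\Id$, $\sF\sF^T-\Id$ and $\sD\sF^T$ has Hilbert--Schmidt norm $O(\sqrt{n/\Delta})$. Let $\Pi$ be the orthogonal projection onto the row space of $\sF$. Since $\|\Pi-\sF^T\sF\|_\HS\le\|\Id-\sF\sF^T\|_\HS$, we get
\begin{equation}\label{DPi}
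\|\sD\Pi\|_\HS^2=O(n/\Delta).
\end{equation}
The polar decomposition of $\sD(\Id-\Pi)$ now gives a matrix $\sO$, with $n$ orthonormal rows in $\ker\sF$, such that $\|\sO-\sD\|_\HS^2=O(n/\Delta)$. Under $\PP_\theta$, the vector $X=\sO\xi$ is standard Gaussian and independent of the other components of $\xi$.

Let $\QQ$ have density $\prod_j\varrho(X_j)/m$ with respect to $\PP_\theta$. Under $\QQ$, the $X_j$ are independent with a common symmetric law $\mu$, and $\xi$ is centered with covariance of bounded norm. The relative entropy is
\begin{equation}\label{KLQ}
\KL(\QQ\,\|\,\PP_\theta)=n(\ell_*-\log c_0),\qquad\text{where }\ \ell_*=\int\log\varrho\,d\mu-\frac{u^2}2 .
\end{equation}

\emph{Step 2: the regularized determinant.} Decouple along the span of the rows of $\sF$ and $\sO$. The tilt involves only this subspace, so under $\QQ$ the matrix $W^0$ keeps its law and is independent of $X$. Also
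\[
\E_\QQ\|M+H-(\diag(X)-W^0)\|_\HS^2=o(n).
\]
The entries of $W^0$ have variance at most $2/\Delta$. The row sums of these variances are at most $2$, and their average distance from $1$ is $o(1)$. In the moment method only walks on trees survive, and removing leaves shows that each tree has normalized weight $1+o(1)$. So the moments of the mean spectral measure of $\diag(X)-W^0$ converge to those of the free convolution $\nu$ of $\mu$ with the standard semicircle law, as for a Wigner matrix \cite{Pastur,Shl}. By \eqref{lip},
\[
\frac1n\E_\QQ\,\ell_\eta(M+H)=\int\log|t+\im\eta|\,d\nu(t)+o(1).
\]

Put $\beta=\int\eta(t^2+\eta^2)^{-1}d\nu$ and $h=\eta+\beta$. Pastur's equation reads $\beta=\int h(t^2+h^2)^{-1}d\mu$. It follows that
\[
\int\log|t+\im\eta|\,d\nu=\frac12\int\log(t^2+h^2)\,d\mu-\frac{\beta^2}2,
\]
because both sides have derivative $\beta$ in $\eta$ and their difference vanishes at infinity. We have $\int(t^2+h^2)^{-1}d\mu=1-\eta/h$, while $\int(t^2+u^2)^{-1}d\mu=1$ by \eqref{ufacts}. So $h>u$, and $h\to u$ as $\eta\to0$. The left side above increases with $\eta$, so it is at least $\ell_*$. For every fixed $\eta$ we conclude that
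\begin{equation}\label{reglower}
\E_\QQ\,\ell_\eta(M+H)\ge n\ell_*-o(n).
\end{equation}

\emph{Step 3: a direction that shifts the spectrum.} Put $\xi^*_{jk}=\sqrt{2/\Delta}\,a_ja_k\cos\theta_{jk}$. In regime (R) take $a_j=1$. In regime (K) take $a_j=1-e_j\cdot(Y^TY/N)^{-1}q$. There $|q|=O(n^{-1/2})$ on $\Theta$, so $a_j\in[1/2,3/2]$ for large $n$. Also $\sum a_je_j=0$, which gives $\sF\xi^*=0$.

In both regimes, $\xi^*$ has squared Cameron--Martin norm $O(n)$ for $\PP_\theta$. The matrix $M_*=M(\xi^*)$ satisfies $L/4\preceq M_*\preceq9\Id$.

For real symmetric $S$ and $0\prec A\preceq A'$ we have
\[
1\le\frac{|\det(S+\im A')|}{|\det(S+\im A)|}\le\frac{\det A'}{\det A}.
\]
Indeed, along the segment from $A$ to $A'$, the derivative of $\log|\det(S+\im A)|$ is $\tr[\dot A(A+SA^{-1}S)^{-1}]$. This lies between $0$ and $\tr(\dot AA^{-1})$. Take $A=\frac\eta4\min(L,\Id)$, and compare it with $\eta M_*$ and with $\frac\eta4\Id$. Lemma~\ref{Theta} and \eqref{reglower} then give
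\begin{equation}\label{starlower}
\E_\QQ\log|\det(M+H+\im\eta M_*)|\ge n\ell_*-o(n).
\end{equation}

\emph{Step 4: removing the regularization.} Put
\[
\mathcal Y=\log\E_\theta|\det(M+H)|+\KL(\QQ\,\|\,\PP_\theta),\qquad
f(t)=\E_\QQ\log|\det(M+H+tM_*)| .
\]
Since $\QQ$ is centered, translating it by $t\xi^*$ increases its relative entropy by $O(nt^2)$. The Gibbs variational inequality gives $f(t)\le\mathcal Y+Cnt^2$ for real $t$. For $|t|\ge1$, the arithmetic--geometric mean inequality gives $f(t)\le n\log(C|t|)$.

The polynomial $t\mapsto\det(M+H+tM_*)$ has only real roots. So the left side of \eqref{starlower} is the average of $f$ against the Cauchy density $\eta/(\pi(t^2+\eta^2))$. Let $p\le\eta$ be the mass of this density outside $[-1,1]$. Then
\[
n\ell_*-o(n)\le(1-p)\mathcal Y+C\eta n .
\]
Since $\eta$ is arbitrary, $\mathcal Y\ge n\ell_*-o(n)$. Now use \eqref{KLQ}.
\end{proof}

\section{Proofs of the Main Results}

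\begin{proof}[Proof of Theorems~\ref{regular} and~\ref{complete}\textup{(a)}]
The upper bounds are Proposition~\ref{upper}. On $\Theta$ we have $\sum|x_j|=o(n)$, so Lemma~\ref{cov} gives $p_\theta\ge(2\pi(1+\lambda))^{-n/2}e^{-o(n)}$. Restrict \eqref{KR} to $\Theta$, and apply Lemma~\ref{Theta} and Proposition~\ref{detlower} with $H=0$:
\[
\E\,\cN\ge e^{-o(n)}\Bigl(\frac{2\pi c_0}{\sqrt{2\pi(1+\lambda)}}\Bigr)^n=e^{-o(n)}\Bigl(\frac\gamma{\sqrt{1+\lambda}}\Bigr)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{whp}]
Let $\mathcal E$ be the event $\bigl||P|^2-\lambda n\bigr|\le n^{2/3}$, which has probability $1-o(1)$. Let $\varphi_\lambda$ be the density of $P$. For any fixed $\lambda'>0$, on $\mathcal E$ we have
\[
\frac{\varphi_\lambda}{\varphi_{\lambda'}}=\Bigl(\frac{\lambda'}{\lambda}\Bigr)^{n/2}\exp\Bigl(\frac n2\Bigl(\frac\lambda{\lambda'}-1\Bigr)+o(n)\Bigr).
\]
Apply Theorem~\ref{regular} with variance $\lambda'$. If $\lambda<1$ take $\lambda'=\lambda/(1-\lambda)$, and otherwise take $\lambda'$ arbitrarily large. This gives
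\begin{equation}\label{trunc}
\E[\cN\,1_{\mathcal E}]\le(\gamma_\lambda+o(1))^n .
\end{equation}
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{complete}\textup{(b)}]
The vector $(P_1,\dots,P_n)$ has covariance $\lambda(\Id-\one\one^T/N)$, so its density is at most $\sqrt N\varphi_\lambda$. The event $\mathcal E$ still has probability $1-o(1)$. The upper bound follows from \eqref{trunc} and Markov's inequality.

For the lower bound, keep $p_\theta$, $\E_\theta$ and $\Theta$ from regime (K), and put $\bar\xi=\sF^T(\sF\sF^T)^{-1}P$. The Kac--Rice formula at level $P$ gives
\[
\E[\cN\mid P]\ge(2\pi)^n\Av\Bigl[1_\Theta\;p_\theta\,e^{-|\bar\xi|^2/2}\;\E_\theta|\det(M+M(\bar\xi))|\Bigr].
\]
Fix $\theta\in\Theta$. By \eqref{Kcov}, as $P$ varies, $\bar\xi$ is a centered Gaussian vector with covariance at most $(\lambda+o(1))\Pi$. By \eqref{DPi}, $\|M(\bar\xi)\|_\HS^2$ has mean $O(1)$. So with probability $1-o(1)$,
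\[
|\bar\xi|^2\le(\lambda+o(1))n\qquad\text{and}\qquad\|M(\bar\xi)\|_\HS^2\le\sqrt n .
\]
By Fubini's theorem, with probability $1-o(1)$ these bounds hold on at least half of $\Theta$. Proposition~\ref{detlower} with $H=M(\bar\xi)$ then gives $\E[\cN\mid P]\ge\gamma^ne^{-\lambda n/2-o(n)}$.
\end{proof}

\section{Discussion}

These results give a baseline computed from the power flow equations themselves. On a large complete network with zero injections, random susceptances already produce about $2.22^n$ real solutions on average. By Markov's inequality, parameters with more than $2.23^n$ solutions are exponentially rare.

Our lower bounds concern means, and we do not prove that $\cN$ concentrates. For $\lambda>0$, Corollary~\ref{whp} shows that the mean in Theorem~\ref{regular} exceeds the typical count. The average favors small injections, and Theorem~\ref{complete}(b) removes this effect on complete networks. We do not treat zero injections on other regular networks, networks of small or irregular degree, or susceptances restricted to one sign.

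\appendix

\section{The Constant $\gamma$}\label{constant}

Regard $u$ as a variable. The integral in \eqref{gamma} is $\sqrt{2\pi}\,e^{-u^2/2}\E\varrho(g)$, and it equals $2$ at $u=0$. For $u>0$ its derivative has the sign of $\E\varrho(g)^{-1}-\E\varrho(g)$, which decreases strictly from $+\infty$ to $-\infty$. So the maximizer is unique and positive, $\gamma>2$, and the first identity in \eqref{ufacts} holds. The second follows from $g^2=\varrho(g)^2-u^2$.

Substituting $t=u\sinh z$ and $s=u^2/4$ expresses the integral through modified Bessel functions, as
\[
2se^{-s}\bigl(K_0(s)+K_1(s)\bigr).
\]
Its derivative in $s$ is $2e^{-s}\bigl((1-2s)K_0(s)-2sK_1(s)\bigr)$. This is negative at $s=0.1$, because $K_0(0.1)=2.427\ldots$ and $K_1(0.1)=9.853\ldots$. Hence $u^2<2/5$.

\section{Proof of Lemma~\ref{onebus}}\label{onebusproof}

By rotation, treat $q$ as a number in $[0,1)$, and write $x=q\cos\phi$ with $\phi$ uniform. Put
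\[
s=(1-q^2)^{-1/2},\qquad
Z_\tau=\E\Bigl[\frac{1+x}{1-\tau x}\,e^{-0.6y}\Bigr],\qquad
B(s)=1.516\,s-0.4-\frac{0.116}s .
\]
We show that $Z_\tau\le Z_1\le B(s)\le e^{J(q)}$. Since also $\E(1-\tau x)^{-1}\le s\le B(s)$, the bound on $Z(q)$ then follows from the triangle inequality in $L^2$.

\medskip\noindent\emph{Step 1: $Z_\tau\le Z_1$.} Put $f(x)=(1+x)(1-\tau x)^{-2}e^{-0.6y}$. Integration by parts in $\phi$ gives $\E[xf(x)]=\E[(q^2-x^2)f'(x)]$. Therefore
\begin{align*}
\partial_\tau Z_\tau&=\E[xf(x)]-0.6\,\E\frac{(q^2-x^2)e^{-0.6y}}{(1-\tau x)^3}\\
&=\E\Bigl[\frac{(q^2-x^2)e^{-0.6y}}{(1-\tau x)^3}\Bigl(0.4+2\tau+\tau x-0.6(1+x)(1-\tau x)\,\partial_xy\Bigr)\Bigr].
\end{align*}
We have $(1+x)(1-\tau x)\partial_xy=-2\tau x(1-y)-(1-\tau)y\le2\tau$. So the inner bracket is at least $0.4-0.2\tau>0$.

\medskip\noindent\emph{Step 2: $Z_1\le B(s)$.} For $\tau=1$, the function $y=(q^2-x^2)/(1-x^2)$ is even in $x$. Thus
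\[
Z_1=2\,\E\frac{e^{-0.6y}}{1-x^2}-\E e^{-0.6y}.
\]
The substitution $\tan\psi=s\tan\phi$ gives $y=q^2\sin^2\psi$ and $d\phi/(1-x^2)=s\,d\psi$. So the first term is $2s\,\E_\psi e^{-0.6q^2\sin^2\psi}$, with $\psi$ uniform. This expectation is convex in $q^2$. It equals $1$ at $q=0$ and $e^{-0.3}I_0(0.3)<0.758$ at $q=1$. The first term is therefore at most $2s(0.758+0.242/s^2)$.

Since $\E y=1-1/s$, we also have $\E e^{-0.6y}\ge0.4+0.6/s$. Subtracting gives $Z_1\le B(s)$.

\medskip\noindent\emph{Step 3: bounds on $J$.} The function $a=J'$ is the inverse of $I_1/I_0$. By Bessel's equation it satisfies
\[
a'\,(1-q^2-q/a)=1,\qquad a(0)=0,\qquad a'>0.
\]
If we insert $2q+q^3$ for $a$, the left side of the differential equation becomes $1-(5q^4+3q^6)/(2+q^2)<1$. If we insert $q+q/(1-q^2)$, it becomes $1+q^4/(2-q^2)>1$. The factor $1-q^2-q/a$ increases with $a$. So $a$ would grow faster than the first function wherever it lay below it, and more slowly than the second wherever it lay above it. All three functions vanish at $0$, hence
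\[
2q+q^3\le J'(q)\le q+\frac q{1-q^2}.
\]
In particular $(1-q)J'(q)\le1$, which is the last claim of the lemma.

The lower bound gives $J(q)\ge q^2+q^4/4$. The upper bound shows that $J(q)-\log s-q^2/2$ is nonincreasing. Take $a=1/(2-2q)$ in the definition of $J$, and use $I_0(a)\sim e^a/\sqrt{2\pi a}$. This gives $\liminf_{q\to1}e^{J(q)}/s\ge\sqrt{2\pi/e}>1.52$. Therefore
\begin{equation}\label{Jbounds}
e^{J(q)}\ge1+q^2+\tfrac34q^4,\qquad e^{J(q)}\ge1.52\,s\,e^{-1/(2s^2)} .
\end{equation}

\medskip\noindent\emph{Step 4: $B(s)\le e^{J(q)}$.} Suppose first that $q^2\le1/2$. The function
\[
\frac{B(s)-1}{q^2}=1.516\,\frac{s-1}{q^2}+0.116\,\frac{1-1/s}{q^2}
\]
has nonnegative Taylor coefficients in $q^2$, so it is convex in $q^2$. It equals $0.816$ at $q^2=0$ and is less than $1.33$ at $q^2=1/2$. It thus lies below $1+\frac34q^2$, and the first bound in \eqref{Jbounds} applies.

Suppose now that $q^2\ge1/2$, and put $w=1/s\le1/\sqrt2$. By the second bound in \eqref{Jbounds}, it suffices to show that
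\[
1.52\,e^{-w^2/2}+0.4\,w+0.116\,w^2\ge1.516 .
\]
The left side is concave on $[0,1/\sqrt2]$. Its values at the endpoints are $1.52$ and $1.524\ldots$, so the inequality holds. \qed

\end{document}
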